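# Worst-Case Limits of Effect Recovery in Chain Graphs after Marginalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Luo, and Xi showed that the adjacencies of a chain graph at a set $A$ can be recovered from the marginal distribution of $A\cup C$ when $C$ separates $A$ from the unobserved variables. We ask how far this extends to interventions on a binary variable in $A$, for positive discrete distributions. When the parents and neighbours of that variable are known, the marginal distribution confines an interventional probability to an interval of explicit length, which a known instrument can shorten. This length is exactly optimal in the worst case, even if the whole graph is known and only one variable, with an unrestricted number of states, is unobserved. We also show that an effect can be arbitrarily close to $-1$ while every observed marginal and conditional association is positive.

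## 1. Introduction

Chain graphs (CGs) represent directed and symmetric relationships in one model [1, 2], and they have a causal interpretation in which each chain component is an equilibrium given its parents [3]. When variables are omitted, an association may change sign, as in the Yule–Simpson paradox [4, 5]. Motivated by this problem, Zhao, Luo, and Xi [6] considered a partition $A,B,C$ of the variables with $A\perp\!\!\!\perp B\mid C$ and $B$ unobserved. Under faithfulness, they showed that the marginal distribution determines all adjacencies at $A$ and the directions of certain complexes. The independence structure of general marginals of CGs has since been described in [7, 8].

A natural strengthening of [6] would recover the size, or at least the sign, of the effect of one variable in $A$ on another. For a directed acyclic graph (DAG) with known local structure this is possible, because one can adjust for the observed parents. Effects can also be bounded by listing possible adjustment sets, both in DAGs and in chain graphs with the alternative Markov property [9, 10]. For the CGs considered here, Sherman and Shpitser [11] gave a complete identification algorithm under the assumption that no unobserved variable belongs to, or is a parent of, a chain component with more than one vertex. The condition of [6] permits both, and we know of no earlier sharp bounds under that condition.

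In this paper, we find the exact worst-case loss for the mean of a $[0,1]$-valued outcome when a binary variable $t\in A$ is set to $1$. Distributions are positive and discrete, and the parents and neighbours of $t$ are known. To state a special case, suppose that $t$ has one parent, which is known to have no other edge and is not part of the outcome. Suppose that its $m$ levels act differently on $t$. Let $e_j^-$ and $e_j^+$ be the smallest and largest probabilities of $X_t=1$ given level $j$ and the neighbours of $t$. Then the marginal distribution confines the mean to an interval of length

$$\prod_{j=1}^m\frac{\sqrt{e_j^+}-\sqrt{e_j^-}}{\sqrt{e_j^+}+\sqrt{e_j^-}},$$

whatever the rest of the graph is. No shorter length is valid in general, even for faithful distributions on a known graph with five vertices. Theorems 4 and 5 give the general form, which does not require such a parent. Theorem 6 shows that positive observed risk differences guarantee a positive effect on a binary child or neighbour of $t$ in $A$ if they all exceed $1/2$, and that no smaller constant suffices.

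The proofs use the classical Chebyshev–Markov rational functions [12, 13] and the familiar construction of two priors with matching moments [14]. Exponentially shrinking bounds, and the use of Chebyshev approximation to obtain them, also appear in panel logit models [15, 16]. Our one-level case is closely related to an inequality of Dubins and Pitman [17]. What is added here is the reduction of the CG problem to rational approximation, together with upper and lower bounds that agree exactly.

We fix notation in Section 2, prove the results in Section 3, and discuss their scope in Section 4.

## 2. Notation and Definitions

We use the graph terminology of [1, 6]. Let $\mathcal G$ be a CG on $V$. The parents and neighbours of a vertex are denoted by $\mathrm{pa}(\cdot)$ and $\mathrm{ne}(\cdot)$. The set $\mathrm{An}(S)$ consists of $S$ and all vertices with a descending path to $S$. Every variable has finitely many states, and distributions are strictly positive.

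For a chain component $\sigma$, call $K\subseteq\sigma\cup\mathrm{pa}(\sigma)$ *complete* if any two of its vertices are adjacent or both lie in $\mathrm{pa}(\sigma)$. A distribution $P$ is *compatible* with $\mathcal G$ if

$$P(x)=\prod_\sigma P(x_\sigma\mid x_{\mathrm{pa}(\sigma)}),\qquad P(x_\sigma\mid x_{\mathrm{pa}(\sigma)})=\prod_{K\text{ complete}}\psi_{\sigma,K}(x_K).\tag{1}$$

This holds exactly when every c-separation of $\mathcal G$ is a conditional independence of $P$ [1, 2]. If $P$ has no other conditional independence, it is *faithful*. For any CG and any finite state spaces with at least two states each, almost all compatible distributions are faithful [18]. In particular, the faithful ones are dense among the compatible ones.

Throughout, $A,B,C$ partition $V$, the set $C$ c-separates $A$ from $B$, and only $A\cup C$ is observed. Fix $t\in A$ with $X_t\in\{0,1\}$, and let $\tau$ be its chain component. Following Lauritzen and Richardson [3], setting $X_t=a$ replaces the factor of $\tau$ in (1) by its conditional distribution given $X_t=a$. The result is

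$$P(x_{V\setminus t}\,\|\,a)=\frac{P(x_{V\setminus t},X_t=a)}{P(X_t=a\mid x_{\mathrm{pa}(\tau)})}.\tag{2}$$

The *interventional mean* of an outcome $Y$ and the *effect* of $t$ on $Y$ are therefore

$$\theta_a=\sum_{x_{\mathrm{pa}(\tau)}}P(x_{\mathrm{pa}(\tau)})\,E[Y\mid X_t=a,x_{\mathrm{pa}(\tau)}],\qquad \Delta=\theta_1-\theta_0.\tag{3}$$

The separation ensures that $\mathrm{pa}(t)$ and $\mathrm{ne}(t)$ are observed, but $\mathrm{pa}(\tau)$ may meet $B$.

Call $W\subseteq\mathrm{pa}(t)$ an *instrument* if every edge with exactly one end in $W$ is an arrow into $t$. The empty set is always an instrument. Put $D=\mathrm{pa}(t)\setminus W$ and $N=\mathrm{ne}(t)$. Values $j$ of $X_W$ are called *levels* and values $s$ of $X_D$ are called *strata*. An empty set of variables has one value. The *propensity* and its extremes are

$$e(j,s,z)=P(X_t=1\mid X_W=j,X_D=s,X_N=z),$$

$$e^+_{js}=\max_z e(j,s,z),\qquad e^-_{js}=\min_z e(j,s,z).$$

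Levels $j,j'$ are *equivalent* in stratum $s$ if $e(j,s,\cdot)=e(j',s,\cdot)$. Let $J_s$ contain one level from each equivalence class, and define

$$\rho_s=\prod_{j\in J_s}\frac{\sqrt{e^+_{js}}-\sqrt{e^-_{js}}}{\sqrt{e^+_{js}}+\sqrt{e^-_{js}}},\qquad \rho=\sum_sP(X_D=s)\,\rho_s.\tag{4}$$

Given $W,D,N$, the number $\rho$ is computed from the observed marginal distribution.

**Example 1.** Let $\mathcal G_0$ have the edges

$$w\to t-c\leftarrow u,\qquad t\to y\leftarrow c,\qquad d\to t,\quad d\to c,\quad d\to u.$$

Take $A=\{t,y\}$, $B=\{u\}$, and $C=\{w,d,c\}$. The vertices joined to $u$ in the moral graph are $w,d,c$, so $C$ c-separates $A$ from $B$. Here $\tau=\{t,c\}$, and we take $W=\{w\}$, $D=\{d\}$, and $N=\{c\}$.

Let $\mathcal G_1$ be obtained by deleting $d$, and $\mathcal G_2$ by deleting $w$. Every CG Markov equivalent to $\mathcal G_1$ contains the complex $(w,t,c,u)$. It has no arrow out of $y$, since that would create another complex. Thus $\mathrm{pa}(\tau)=\{w,u\}$ in all these graphs, and a *joint* distribution faithful to $\mathcal G_1$ determines the effect of $t$ on $y$.

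## 3. Effect Recovery after Marginalization

We first record what the factorization implies at $t$. Write $U=\mathrm{pa}(\tau)\setminus W$, so that $D\subseteq U$.

**Lemma 2.** *Let $P$ be compatible with $\mathcal G$, and let $W$ be an instrument.*

*(a) $X_W$ is independent of $X_U$. Given $(X_U,X_t)$, it is independent of all remaining variables.*

*(b) $P(X_t=1\mid x_W,x_U,x_N)=e(x_W,x_D,x_N)$, and there are positive functions $\alpha,\beta$ such that*

$$1/e(j,s,z)=1+\alpha(j,s)\beta(s,z).\tag{5}$$

*Proof.* No line leaves $W$ and no arrow enters it, so $\mathrm{An}(W)=W$. We have $t\notin\mathrm{An}(U)$, since otherwise $\mathcal G$ has a directed cycle. Every descending path leaving $W$ passes through $t$, so $W$ and $\mathrm{An}(U)$ are disjoint ancestral sets. By (1), the marginal distribution of their union is a product over the two sets. This proves the first claim of (a).

A complete set for $\tau$ which meets $W$ contains no vertex of $\tau\setminus\{t\}$. Components inside $W$ have all their parents in $W$, and no other component except $\tau$ has a parent in $W$. Hence every factor in (1) which involves $x_W$ depends only on $(x_W,x_U,x_t)$. This proves the second claim.

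For (b), consider the odds of $X_t=0$ against $X_t=1$ given the rest of $\tau\cup\mathrm{pa}(\tau)$. They are a product over the complete sets for $\tau$ containing $t$. Those meeting $W$ lie in $\{t\}\cup W\cup D$, and the others lie in $\{t\}\cup D\cup N$. The two groups give $\alpha$ and $\beta$. $\square$

The next lemma lists classical properties of Chebyshev–Markov functions [12, 13]. We prove it in the form that we need.

**Lemma 3.** *Let $\ell_j(\lambda)=p_j(1-\lambda)+q_j\lambda$, for $1\le j\le m$, have distinct zeros, where $0<p_j<q_j$. Put*

$$L=\prod_{j=1}^m\ell_j,\qquad \kappa=\prod_{j=1}^m\frac{\sqrt{q_j}-\sqrt{p_j}}{\sqrt{q_j}+\sqrt{p_j}}.$$

*There are rational functions $F,T$ with the following properties.*

*(a) $LF$ and $L\cdot(\kappa T/2-\lambda)$ are polynomials of degree at most $m$.*

*(b) $|F|,|T|\le1$ on $[0,1]$, $F(1)=T(1)$, and $F(0)=-T(0)$.*

*(c) There are points $1=\lambda_0>\dots>\lambda_{m+1}=0$ with $T(\lambda_k)=(-1)^k$.*

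*Proof.* Set $p_0=q_0=1$ and $\ell_0=1$. For $0\le j\le m$ and $\lambda\in[0,1]$, let

$$\zeta_j=\Bigl(\sqrt{q_j\lambda}+\mathrm i\sqrt{p_j(1-\lambda)}\Bigr)^2=(p_j+q_j)\lambda-p_j+2\mathrm i\sqrt{p_jq_j}\sqrt{\lambda(1-\lambda)}.$$

Then $|\zeta_j|=\ell_j$, and the argument $\varphi_j$ of $\zeta_j$ decreases continuously from $\pi$ at $\lambda=0$ to $0$ at $\lambda=1$. Define

$$F=\cos(\varphi_1+\dots+\varphi_m),\qquad T=\cos(\varphi_0+\varphi_1+\dots+\varphi_m).$$

Properties (b) and (c) follow.

The functions $LF$ and $LT$ are the real parts of $\zeta_1\cdots\zeta_m$ and $\zeta_0\cdots\zeta_m$. Only even powers of $\mathrm i\sqrt{\lambda(1-\lambda)}$ occur in these real parts, and its square is $\lambda^2-\lambda$. So they are polynomials of degrees at most $m$ and $m+1$. The coefficient of $\lambda^{m+1}$ in $LT$ is

$$\frac12\prod_{j=0}^m(\sqrt{q_j}+\sqrt{p_j})^2+\frac12\prod_{j=0}^m(\sqrt{q_j}-\sqrt{p_j})^2=2\prod_{j=1}^m(\sqrt{q_j}+\sqrt{p_j})^2=\frac2\kappa\prod_{j=1}^m(q_j-p_j).$$

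The last product is the leading coefficient of $L$, which gives (a). $\square$

We now show how much can be recovered.

**Theorem 4.** *Let $P$ be compatible with $\mathcal G$, let $W$ be an instrument, and let $Y$ be a $[0,1]$-valued function of $X_{(A\cup C)\setminus W}$. There is a number $M$, given explicitly by $Y$, the sets $W,D,N$, and the marginal distribution of $A\cup C$, such that*

$$|\theta_1-M|\le\rho/2.$$

*Proof.* Let $v$ denote a value of $X_U$. By (3) and Lemma 2(a),

$$\theta_1=\sum_sP(s)\,\theta(s),\qquad \theta(s)=\sum_vP(v\mid s)\,E[Y\mid X_t=1,v].$$

It suffices to find an observable $M_s$ with $|\theta(s)-M_s|\le\rho_s/2$ and to put $M=\sum_sP(s)M_s$. Fix $s$, and consider only values $v$ which agree with $s$.

If $\beta(s,\cdot)$ is constant, Lemma 2 gives $P(v\mid X_t=1,j,s)=P(v\mid s)$. Then $M_s=E[Y\mid X_t=1,j,s]$ equals $\theta(s)$ for any $j$.

Otherwise, label $J_s$ as $\{1,\dots,m\}$ and put

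$$p_j=1/e^+_{js},\qquad q_j=1/e^-_{js},\qquad \xi=\frac{1/e(j,s,X_N)-p_j}{q_j-p_j}\in[0,1].$$

By (5), $\xi$ does not depend on $j$. If $\beta_{\min}<\beta_{\max}$ are the extremes of $\beta(s,\cdot)$, then

$$\ell_j(\lambda)=1+\alpha(j,s)\bigl((1-\lambda)\beta_{\min}+\lambda\beta_{\max}\bigr).$$

Inequivalent levels have different $\alpha(j,s)$, so these functions have distinct zeros. Lemma 3 applies with $\kappa=\rho_s$.

Let $\lambda_v=E[\xi\mid X_t=1,v]$. Since $\ell_j(\xi)=1/e(j,s,X_N)$, Lemma 2(b) gives $E[X_t\,\ell_j(\xi)\mid j,v]=1$. The function $\ell_j$ is affine, so Lemma 2(a) turns this into

$$P(X_t=1\mid j,v)=1/\ell_j(\lambda_v).$$

Using Lemma 2(a) again, for every function $H$ of $X_{V\setminus W}$ we obtain

$$E[X_tH\mid j,s]=\sum_vP(v\mid s)\,\frac{E[H\mid X_t=1,v]}{\ell_j(\lambda_v)}.\tag{6}$$

Next define

$$r_1(\lambda)=\frac{\kappa\,(F+T)}{2\lambda},\qquad r_0(\lambda)=\frac{\kappa\,(F-T)}{2(1-\lambda)}.$$

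By Lemma 3(b), the numerators vanish at $0$ and at $1$, respectively. By Lemma 3(a), $Lr_1$ and $Lr_0$ are then polynomials of degree $m$ with the same leading coefficient as $L$. Partial fractions give constants $\gamma_{1j},\gamma_{0j}$, depending only on the numbers $p_j,q_j$, such that

$$1-r_1=\sum_j\frac{\gamma_{1j}}{\ell_j},\qquad 1-r_0=\sum_j\frac{\gamma_{0j}}{\ell_j}.$$

Define the observable quantity

$$M_s=\frac12+\sum_{j=1}^mE\Bigl[X_t\bigl(Y-\tfrac12\bigr)\bigl(\gamma_{1j}\xi+\gamma_{0j}(1-\xi)\bigr)\Bigm| j,s\Bigr].\tag{7}$$

To bound its error, put

$$n_1(v)=E[(Y-\tfrac12)\xi\mid X_t=1,v],\qquad n_0(v)=E[(Y-\tfrac12)(1-\xi)\mid X_t=1,v].$$

We have $E[Y\mid X_t=1,v]=\frac12+n_1(v)+n_0(v)$. Hence (6) and (7) give

$$\theta(s)-M_s=\sum_vP(v\mid s)\bigl[n_1(v)r_1(\lambda_v)+n_0(v)r_0(\lambda_v)\bigr].$$

Now $|n_1(v)|\le\lambda_v/2$ and $|n_0(v)|\le(1-\lambda_v)/2$. With $F$ and $T$ evaluated at $\lambda_v$, each bracket therefore has absolute value at most

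$$\frac\kappa4\bigl(|F+T|+|F-T|\bigr)=\frac\kappa2\max(|F|,|T|)\le\frac{\rho_s}2.\qquad\square$$

If $t$ has no neighbours, then $\rho=0$ and Theorem 4 gives exact recovery, as for DAGs. If each stratum has at least $m$ inequivalent levels and all ratios $e^+_{js}/e^-_{js}$ are at most $\Gamma$, then

$$\rho\le\Bigl(\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\Bigr)^m.$$

No level needs to bring the propensity close to $1$.

Next we show that the bound cannot be improved. Formula (4) depends only on the distribution of the strata and on the numbers $e^\pm_{js}$. By (5), all their possible values already occur in $\mathcal G_0$ with $X_c$ binary: use the factors $\alpha(j,s)^{1-x_t}$ and $\beta(s,x_c)^{1-x_t}$, with $\beta(s,0)=\beta_{\min}$ and $\beta(s,1)=\beta_{\max}$ in each stratum. So it suffices to consider the graphs of Example 1.

**Theorem 5.** *Let $\mathcal G$ be $\mathcal G_0$, $\mathcal G_1$, or $\mathcal G_2$, with $X_t,X_c,X_y$ binary and $Y=X_y$. Let $P^*$ be any compatible distribution with $e(j,s,1)\le e(j,s,0)$ for all $j,s$, and let $\rho$ be its value of (4). For every $\varepsilon>0$, after adding finitely many states to $X_u$, there are compatible distributions $P^+,P^-$ with the following properties.*

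*(a) They have the same marginal distribution on $A\cup C$ as each other. They have the same propensity and the same distribution of $(X_W,X_D)$ as $P^*$.*

*(b) $\theta_1(P^+)-\theta_1(P^-)>\rho-\varepsilon$.*

*(c) $\Delta(P^+)>\rho/2-\varepsilon$ and $\Delta(P^-)<-\rho/2+\varepsilon$.*

*(d) If $P^*$ is faithful, then so are $P^+$ and $P^-$.*

*Proof.* We write the proof for $\mathcal G_0$. For the other graphs, give the deleted variable a single value. Put

$$\ell_{js}(\lambda)=\frac{1-\lambda}{e(j,s,0)}+\frac{\lambda}{e(j,s,1)}.$$

We first construct, for each $s$, finitely supported probability measures $\nu_s^+,\nu_s^-$ on $(0,1)$ such that

$$\int\frac{\lambda^z(1-\lambda)^{1-z}}{\ell_{js}(\lambda)}\,d(\nu_s^+-\nu_s^-)=0\quad\text{for all }j\text{ and }z\in\{0,1\},\tag{8}$$

$$\int\lambda\,d(\nu_s^+-\nu_s^-)\ge\rho_s-\varepsilon/2.\tag{9}$$

If $\rho_s=0$, take both to be the point mass at $1/2$. Otherwise apply Lemma 3 to the $m$ functions $\ell_{js}$ with $j\in J_s$. Move $\lambda_0$ and $\lambda_{m+1}$ slightly into $(0,1)$, keeping the order of the points and keeping $(-1)^kT(\lambda_k)\ge1-\varepsilon/2$. Set

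$$\omega_k=\frac{b\,L(\lambda_k)}{\prod_{l\ne k}(\lambda_k-\lambda_l)},\qquad 0\le k\le m+1,$$

where $b>0$ is chosen so that $\sum_k|\omega_k|=2$. The sign of $\omega_k$ is $(-1)^k$.

A divided difference of order $m+1$ vanishes on polynomials of degree at most $m$. Thus $\sum_k\omega_kf(\lambda_k)=0$ whenever $Lf$ is such a polynomial. Taking $f=1$ shows that the positive and negative parts of $\omega$ are probability measures, which we call $\nu_s^+$ and $\nu_s^-$. Taking $f=\lambda^z(1-\lambda)^{1-z}/\ell_{js}$ gives (8). Taking $f=\rho_sT/2-\lambda$ gives

$$\sum_k\omega_k\lambda_k=\frac{\rho_s}2\sum_k\omega_kT(\lambda_k)\ge\rho_s(1-\varepsilon/2),$$

which implies (9).

We now construct the distributions. For an original state $x_u$, let $\lambda(x_u,s)=P^*(X_c=1\mid X_t=1,x_u,s)$. By Lemma 2, the conditional distribution of $\tau$ under $P^*$ is

$$P(X_t=a,X_c=z\mid j,s,x_u)=\frac{\lambda^z(1-\lambda)^{1-z}\,\bigl(\alpha(j,s)\beta(s,z)\bigr)^{1-a}}{\ell_{js}(\lambda)},\qquad\lambda=\lambda(x_u,s).\tag{10}$$

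Let $\Lambda$ be the union of the supports of all the $\nu_s^\pm$. Add its points as new states of $X_u$, and use (10) for them with $\lambda(x_u,s)=x_u$. The factors in (10) belong to the complete sets $\{c,u,d\}$, $\{t,w,d\}$, $\{t,c,d\}$, and $\{w,u,d\}$. Put

$$h^\pm=\sum_sP^*(s)\int\lambda\,d\nu_s^\pm,\qquad h=\frac{h^++h^-}2.$$

For $\eta\in[0,1]$, define $P_\eta^\pm$ by keeping the distribution of $(X_w,X_d)$, using (10) for $\tau$, and setting

$$P_\eta^\pm(x_u\mid s)=(1-\eta)^2\nu_s^\pm(x_u)+\eta(1-\eta)\frac{\mathbf 1\{x_u\in\Lambda\}}{|\Lambda|}+\eta P^*(x_u\mid s),$$

$$P_\eta^\pm(X_y=1\mid X_t=a,X_c=z)=(1-\eta)\bigl(az+(1-a)h\bigr)+\eta P^*(X_y=1\mid X_t=a,X_c=z).$$

For $0<\eta<1$, these distributions are positive and compatible. They have the propensity of $P^*$ by (10), and their observed marginals agree by (8). This proves (a).

The interventional means are polynomials in $\eta$. As $\eta\to0$, we have $\theta_1(P_\eta^\pm)\to h^\pm$ and $\theta_0(P_\eta^\pm)\to h$. By (9), $h^+-h^-\ge\rho-\varepsilon/2$. Hence (b) and (c) hold for all small $\eta>0$.

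Finally, suppose that $P^*$ is faithful and that $S_3$ does not c-separate $S_1$ from $S_2$. For some configuration, the expression

$$P(x_{S_1},x_{S_2},x_{S_3})P(x_{S_3})-P(x_{S_1},x_{S_3})P(x_{S_2},x_{S_3})$$

is nonzero at $P^*$. At $P_\eta^\pm$ it is a polynomial in $\eta$. This polynomial is nonzero, because $P_1^\pm$ is $P^*$ with zero mass on the new states. There are finitely many triples, so both distributions are faithful for all but finitely many $\eta\in(0,1)$. Choosing a small $\eta$ outside this finite set proves (d). $\square$

Theorems 4 and 5 show that the worst-case error in recovering $\theta_1$ is exactly $\rho/2$. Since $P^+$ and $P^-$ have the same graph and the same observed distribution, the lower bound applies to every method and every sample size. When $\rho>0$ and $\varepsilon<\rho/2$, their effects also have opposite signs.

**Example 1 (continued).** Identify the vertex $d$ of $\mathcal G_2$ with the vertex $w$ of $\mathcal G_1$. The two graphs then have the same edges and directions at $A$. In both, the only separation among observed variables is that of $w$ from $y$ by $\{t,c\}$. Thus the method of [6] returns the same local structure. The edge $(w,c)$ inside $C$ is spurious for $\mathcal G_1$ and real for $\mathcal G_2$.

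Let $w$ have three equally likely values, for which $(e^-,e^+)$ is $(\frac15,\frac12)$, $(\frac13,\frac23)$, and $(\frac12,\frac45)$. The odds ratio is $4$ in each case, so these propensities are possible in both graphs. The three factors in (4) are approximately $0.225$, $0.172$, and $0.117$. The worst-case length is their average, about $0.171$, for $\mathcal G_2$. It is their product, about $0.0045$, for $\mathcal G_1$. So the edges which [6] leaves undetermined can greatly affect how well an intervention inside $A$ is predicted.

We finally turn to Yule–Simpson reversal. For a binary $y\in A\setminus\{t\}$, an *observed association* is a difference

$$P(X_y=1\mid X_t=1,x_S)-P(X_y=1\mid X_t=0,x_S),$$

where $S\subseteq(A\cup C)\setminus\{t,y\}$ may be empty and $x_S$ is any value. Let $y\notin\mathrm{pa}(\tau)$. If $\mathrm{pa}(\tau)$ is observed, as it is for a DAG, then (3) makes $\Delta$ an average of observed associations. In general only a much weaker statement holds.

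**Theorem 6.** *Let $0\le\delta<1$ and $Y=X_y$, where $y\in A\setminus(\{t\}\cup\mathrm{pa}(\tau))$ is binary.*

*(a) If $P$ is compatible with $\mathcal G$ and all observed associations exceed $\delta$, then $\Delta>2\delta-1$.*

*(b) For every $\varepsilon>0$, there is a distribution faithful to $\mathcal G_1$, with $X_c$ ternary and all other variables binary, such that all observed associations exceed $\delta$ and $\Delta<2\delta-1+\varepsilon$.*

*Proof.* For (a), let $S=(A\cup C)\setminus\{t,y\}$. The denominator in (2) does not involve $x_y$. Hence, after setting $X_t=a$, the probability of $X_y=1$ given all other variables is $P(X_y=1\mid X_t=a,x_S,x_B)$. By the separation, this does not depend on $x_B$. The hypothesis implies that it exceeds $\delta$ for $a=1$ and is less than $1-\delta$ for $a=0$. Averaging gives $\theta_1>\delta$ and $\theta_0<1-\delta$.

For (b), choose $\delta'\in(\delta,1)$ with $\delta'<\delta+\varepsilon/2$, and let $\eta>0$ be small. Let $X_w$ be an independent fair coin and let $P(X_u=1)=\eta$. Give the states $0,1,2$ of $X_c$ probabilities proportional to $(\eta^2,1,\eta^3)$ when $X_u=0$, and to $(\eta,\eta,1)$ when $X_u=1$. Given $(X_w,X_u,X_c)$, let $X_t=1$ with probability $\frac12,\eta^3,\frac12$ for $X_c=0,1,2$, respectively. Put

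$$P(X_y=1\mid X_t=a,X_c=z)=\eta+\delta'a+(1-\delta'-2\eta)\mathbf 1\{z\ne0\}.$$

This distribution is positive and compatible with $\mathcal G_1$.

Every observed association with $c\in S$ equals $\delta'$. As $\eta\to0$, we have $P(X_c=0)=O(\eta^2)$, while $P(X_t=1)\sim\eta/2$ and $P(X_t=0)\to1$. Thus $P(X_c\ne0\mid X_t=a)\to1$ for both values of $a$, and the remaining observed associations tend to $\delta'$.

On the other hand, $P(X_u=0)\to1$. Given $X_u=0$ and $X_t=1$, the states of $X_c$ have weights $(\eta^2/2,\eta^3,\eta^3/2)$, so $X_c=0$ with probability tending to $1$. Given $X_u=0$ and $X_t=0$, the weights are $(\eta^2/2,1-\eta^3,\eta^3/2)$, so $X_c=1$ with probability tending to $1$. By (3), $\theta_1\to\delta'$ and $\theta_0\to1-\delta'$.

The required strict inequalities therefore hold for some $\eta>0$. They persist at nearby compatible distributions, and some of these are faithful [18]. $\square$

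With $\delta=0$, the effect can be arbitrarily close to $-1$ although $t$ and $y$ are positively associated marginally and in every observed subpopulation. A list of all observed covariate adjustments can thus miss even the sign of the effect. The least $\delta$ which guarantees a positive effect is $1/2$.

## 4. Discussion

The condition $A\perp\!\!\!\perp B\mid C$ preserves the adjacencies at $A$ [6], but it need not preserve the size or the sign of an effect within $A$. The reason is that an intervention depends on the parents of a whole chain component. For study design, one remedy is to observe all of $\mathrm{pa}(\tau)$. When this is impossible, (4) gives the exact worst-case length for $\theta_1$ and shows what each additional inequivalent level of an instrument contributes. As Example 1 illustrates, the instrument condition may have to come from prior knowledge.

The optimality is a worst-case statement, and a particular marginal distribution or a bound on the number of unobserved states may allow a shorter interval. Theorem 4 concerns the population distribution, and we have not bounded the sampling variance of (7). Finally, let $\rho'$ be (4) with the two states of $t$ exchanged. Our results place the worst-case length for the contrast $\Delta$ between $\max(\rho,\rho')$ and $\rho+\rho'$, and we have not determined its exact value.
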